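# Fast Convergence in N-Person Supermodular Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a finite supermodular game in which a player sometimes hears about the strategies above her current one, and sometimes about those below it, and adopts the best strategy she hears about. Suppose that the two kinds of news are slowed by aggregate random shocks, which may be arbitrarily small. We show that a player who has k strategies and regular opportunities to revise is playing a best reply at time t with probability 1 − O(k/√t). The constant does not depend on the number of players, their payoffs, the interaction network, or the initial state. The order of revisions is otherwise arbitrary, provided that it is independent of the shocks. The rate is optimal. Without shocks, independent Poisson revision can leave a fixed fraction of N players off their best replies for a time of order N/log N. With Poisson revision and K independent, smoothly distributed regional shocks, the worst-case time is linear in K up to a logarithmic factor.

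## 1 Overview

Nash equilibrium is a credible description of a large society only if adaptive behaviour approaches it in a time that does not grow with the society's size. Two questions arise. Which payoff structures allow this? And how much common randomness does it require?

In general games the outlook is poor. Hart and Mansour [10, 2010] show that uncoupled learning rules can need time exponential in the number of players N. Babichenko and Rubinstein [7, 2017] obtain the same conclusion when only most of the players are required to be approximately optimizing.

Arieli and Young ([5, 2011], [6, 2016]) give a positive answer for weakly acyclic population games, of which supermodular games are a leading example. They introduce *environmental interference*, a common random factor that makes it harder for the users of one strategy to hear about another. With interference the convergence time is bounded in the population size, and without it the time can be unbounded.

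Their argument uses two features of their model. First, society consists of a fixed number of populations of identical, anonymous agents, so the state space has fixed dimension. Second, interference is strong enough to steer the state along a chosen better-reply path. The result therefore does not reach the setting of Hart and Mansour, where all N players may differ.

We show that under strategic complementarity both features can be dropped. Take any finite supermodular game. Players may have different payoffs and multidimensional strategies, and they may influence one another through any directed network. At an upward opportunity a player adopts the best strategy above her current one, and at a downward opportunity the best strategy below it. In the simplest case these opportunities arrive independently at rates α(t) and β(t), which are common to all players. In each period, each rate is set to 1 or 1 − σ by its own fair coin. Theorem 1 then gives, for every player i with strategy set Sᵢ and every initial state,

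$$\mathbb P(i\text{ is not playing a best reply at time }t)\le \frac{4.5\,\lceil 1/\sigma\rceil\,(|S_i|-1)}{\sqrt t}.$$

Nothing else about the game enters the bound. The theorem also covers deterministic and simultaneous revision schedules, under which play can cycle forever when there are no shocks. With two strategies per player it extends to pairwise comparison protocols such as the Smith dynamic.

Theorem 2 addresses the second question. Suppose that revision is Poisson and that society is divided into K regions with independent, smoothly distributed shocks. At a fixed small precision, and with a bounded number of strategies per player, the worst-case convergence time is at least of order K/log K and at most of order K. The speed of learning is thus governed by the number of independent shocks, however many players there are.

Both theorems concern each player's chance of optimizing at a given time. They do not say that all N players optimize simultaneously within bounded time.

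The study of learning in supermodular games goes back to Topkis [18, 1979] and Milgrom and Roberts [15, 1990]. Hirsch [11, 1985] proves almost-everywhere convergence theorems for cooperative differential equations. Improvement paths from arbitrary states are constructed by Alon [2, 1985] for threshold networks, and by Friedman and Mezzetti [9, 2001] and Kukushkin, Takahashi and Yamamori [13, 2005] for games. Aracena et al. [3, 2020] design one revision sequence of length O(N³) that brings every monotone Boolean network to rest. These constructions choose the order of moves, whereas here the order is given and is only slightly perturbed. Kreindler and Young [12, 2014] bound the diffusion time of an innovation uniformly over undirected networks, using logit errors in a 2 × 2 coordination game. We know of no earlier bound for undirected adaptive play that is uniform over all N and all supermodular games.

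Our proof rests on the fact that moving upward opportunities ahead of downward ones raises the state. An extreme case is known for two strategies: exhausting the upward moves first, and then the downward ones, leads to the greatest reachable equilibrium (Arditti et al. [4, 2021]; see also Neary [16, 2026]). The comparison is similar in spirit to the censoring inequality of Peres and Winkler [17, 2013]. We combine it with the chain method for anti-concentration (Erdős [8, 1945]; Lubell [14, 1966]). The device of extracting fair coins from a general distribution follows Aizenman et al. [1, 2009].

## 2 Learning Dynamics in Supermodular Games

There are N players. Player i has a finite lattice of strategies $S_i$ and a payoff function $u_i$ on $S=\prod_j S_j$. Profiles are ordered coordinatewise, and "increasing" is meant in the weak sense. Let $k_i\le |S_i|-1$ be the number of steps in a longest chain of $S_i$.

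**Definition 1.** The game is *supermodular* if, for every player i:

- $u_i(s\vee s',x_{-i})+u_i(s\wedge s',x_{-i})\ge u_i(s,x_{-i})+u_i(s',x_{-i})$ for all $s,s',x_{-i}$;
- $u_i(s',x_{-i})-u_i(s,x_{-i})$ is increasing in $x_{-i}$ whenever $s\le s'$.

**Definition 2.** The *upward reply* $b_i^+(x)$ is the least maximizer of $u_i(\cdot,x_{-i})$ on $\{s:s\ge x_i\}$. The *downward reply* $b_i^-(x)$ is the greatest maximizer on $\{s:s\le x_i\}$. For sets of players A and B, the map $U_A:S\to S$ replaces $x_i$ by $b_i^+(x)$ simultaneously for all $i\in A$. The map $D_B$ replaces $x_i$ by $b_i^-(x)$ for all $i\in B$.

These replies exist by Lemma 1 below. The rule is uncoupled and has no memory, and a player moves only for a strict gain. She is *satisfied* at x if $x_i$ is a best reply to $x_{-i}$ in all of $S_i$.

Opportunities are timed by two clocks. The *environment* is a pair of piecewise constant random processes $\alpha(t),\beta(t)\in[0,1]$, which measure the accessibility of higher and lower strategies. The clocks read

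$$\Lambda^+(t)=\int_0^t\alpha(s)\,ds,\qquad \Lambda^-(t)=\int_0^t\beta(s)\,ds.$$

**Definition 3.** A *schedule* consists of two sequences $(a_l,A_l)$ and $(a'_l,B_l)$. The $A_l$ and $B_l$ are sets of players, and the positive readings $a_l$ and $a'_l$ increase to infinity. The map $U_{A_l}$ is applied when $\Lambda^+$ reaches $a_l$, and $D_{B_l}$ is applied when $\Lambda^-$ reaches $a'_l$. If the two coincide, the upward move comes first. The schedule may be random, but it is independent of the environment.

Player i is *p-active*, where p > 0, if the following holds for all $a,a'\ge0$. Conditional on the upward schedule through a and the downward schedule through a′, she has an upward opportunity in $(a,a+1]$ with probability at least p, and a downward opportunity in $(a',a'+1]$ with probability at least p.

We write X(t) for the resulting profile. The initial profile is fixed but arbitrary.

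**Example 1 (Poisson Revision).** Each player's upward and downward readings form independent Poisson processes of rate one. Given the environment, her opportunities then arrive at rates α(t) and β(t). Every player is $(1-e^{-1})$-active. If strategies are scalar and payoffs are strictly single-peaked, then α ≡ β ≡ 1 gives the usual asynchronous best-reply dynamic.

**Example 2 (Deterministic Revision).** Fix any schedule that offers each player both kinds of opportunity in every unit of clock time. Every player is 1-active. The schedule may be chosen by an adversary who knows the game and the initial state, and it may move many players at once.

## 3 Fast Convergence

Let φ(t) be the fraction of players who are unsatisfied at time t. We adapt the criterion of [5] to games with distinct players.

**Definition 4.** A dynamic exhibits *fast convergence* on a class of games if for each ε > 0 there is an L such that, for every game in the class, every initial profile and every $t\ge0$,

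$$\mathbb P\left(\frac1L\int_t^{t+L}\mathbf 1\{\varphi(s)<\varepsilon\}\,ds>1-\varepsilon\right)>1-\varepsilon .$$

In a fixed population game with continuous payoffs, any limit of population states along which φ → 0 and the populations grow is a Nash equilibrium. By compactness, Definition 4 then implies the criterion of [5], which is stated in terms of distance to equilibrium.

Without shocks, fast convergence fails even with two strategies per player.

**Example 3.** Four players sit on a circle, and each wants to copy her predecessor. Let α ≡ β ≡ 1. Everyone has downward opportunities at times 1/2, 3/2, … and upward opportunities at times 1, 2, …. The profile moves from (1,1,0,0) to (0,1,0,0), then to (0,1,1,0), and so on around the circle. Half of the players are unsatisfied at all times.

Independent randomness in the revision times does not restore fast convergence.

**Proposition 1.** *Let revision be Poisson and let α ≡ β ≡ 1. There is a c > 0 such that, for all large N, some N-person supermodular game with two strategies per player has an initial profile from which*

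$$\mathbb E\varphi(t)\ge c\quad\text{whenever}\quad 1/c\le t\le cN/\log N .$$

This is a special case of Theorem 2(ii) below.

## 4 Environmental Interference

We need the environment to tilt a little, now and then, toward one direction or the other. A *period* is an interval $[l-1,l)$ with l a positive integer.

**Definition 5.** Let $d,q\in(0,1]$. The environment is *(d,q)-variable* if it can be generated in two steps as follows.

1. Random data Z are drawn. They include a mark for some of the periods, the marks being independent with probability q each. For an unmarked period, Z specifies the path of (α, β). For a marked period it specifies a *high* path $(\alpha^1,\beta^1)$ and a *low* path $(\alpha^0,\beta^0)$ such that, over that period,
$$\alpha^1\ge\alpha^0,\quad \beta^1\le\beta^0,\quad \int(\alpha^1-\alpha^0)\ge d,\quad \int(\beta^0-\beta^1)\ge d .$$
2. Fair coins, independent of Z and of each other, select one path in each marked period.

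**Example 4 (Independent Shocks).** Let (α, β) be drawn afresh in each period from a fixed law whose support contains points (v, w) and (v′, w′) with v > v′ and w < w′. This holds whenever α and β are independent and neither is constant, however small their variances. Condition the law on small neighbourhoods of the two points, obtaining $\nu^1$ and $\nu^0$. For small q the law dominates $q(\nu^0+\nu^1)/2$, so the environment is variable. If α and β are independent and uniform on {1 − σ, 1}, we can take d = σ and q = 1/2.

**Example 5 (Random Walks).** As in [5], let α and β be independent continuous-time random walks on a finite grid, and let v < v′ be adjacent grid points. Include the values at integer times in Z. Given these values, the periods are independent. With probability bounded below, the walks are at (v, v′) at both ends of a period's middle third. On that event the middle third is independent of the outer thirds. With positive probability it is constant, which gives a low path. With positive probability it stays in $\{v,v'\}^2$ and spends at least half its length at (v′, v), which gives a high path. Hence the environment is variable with d = (v′ − v)/6 and some q > 0.

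**Theorem 1.** *Let the game be supermodular, let the environment be (d,q)-variable, and let player i be p-active. Put $C=2\lceil 1/d\rceil/(p\sqrt q)$. For every initial profile, every t > 0 and every increasing function $h:S_i\to[0,1]$,*

$$\mathbb E\big[h(b_i^+(X(t)))-h(b_i^-(X(t)))\big]\le \frac{C}{\sqrt t}. \tag{1}$$

*In particular,*

$$\mathbb P(i\text{ is unsatisfied at time }t)\le \frac{Ck_i}{\sqrt t}. \tag{2}$$

*If all players are p-active, the dynamic exhibits fast convergence on the class of all finite supermodular games, with any number of players, in which $\max_i k_i\le k$.*

**Remark 1.** Suppose that $S_i$ is a finite sublattice of $[0,1]^r$. By Lemma 1 below, a best reply lies between $b_i^-$ and $b_i^+$. Applying (1) to each coordinate shows that the expected $\ell^1$ distance from $X_i(t)$ to the nearest best reply is at most $Cr/\sqrt t$, however fine the strategy grid is.

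The dependence on t cannot be improved.

**Proposition 2.** *Let revision be Poisson, and let α and β be drawn independently in each period from the same law. For every t ≥ 1 there are supermodular games, with two strategies per player and arbitrarily many players, and initial profiles for which $\mathbb E\varphi(t)\ge 1/(14\sqrt t)$.*

With two strategies we can also treat payoff-sensitive switching rates. Let $g_i(x)$ be player i's gain from switching at x.

**Corollary 1.** *Consider a supermodular game with two strategies per player, Poisson opportunities and a (d,q)-variable environment. Suppose that a player who hears about her other strategy adopts it with probability $\rho(g_i(x))$, where $\rho:\mathbb R\to[0,1]$ is increasing and ρ(0) = 0. Then, with C as in Theorem 1 for $p=1-e^{-1}$, every player satisfies*

$$\mathbb E\,\rho(g_i(X(t)))\le C/\sqrt t .$$

If payoff differences are at most one, the choice $\rho(g)=\min\{[g]_+,1\}$ is the Smith protocol, and the corollary bounds each player's expected regret. With Example 5 this is the one-population process of [5], run with arbitrary heterogeneous payoffs on an arbitrary network.

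**Remark 2.** With three or more strategies our proof requires players to choose the best strategy in the direction offered. A player who chooses an arbitrary better reply may overshoot, and the resulting map need not preserve order. We make no claim for such protocols.

## 5 Regional Interference

Now partition the players into K regions, and give region r its own accessibilities $\alpha^r(t)$ and $\beta^r(t)$. These 2K processes are independent. Each is drawn at time zero from a law ν on [γ, 1], where γ > 0, and is redrawn from ν at the times of a rate-one Poisson process. Given the environment, the players in region r receive upward and downward opportunities independently at rates $\alpha^r(t)$ and $\beta^r(t)$. Payoffs may link players in different regions in any supermodular way.

**Theorem 2.**

*(i) Suppose that ν has a density f such that $\sqrt f$ is Lipschitz on ℝ. There is a constant $C_\nu$ such that, for every finite supermodular game, partition into K regions, initial profile, player i and time t > 0,*

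$$\mathbb P(i\text{ is unsatisfied at time }t)\le C_\nu\,k_i\sqrt{K/t}.$$

*(ii) Let ν be any law on [γ, 1]. There is a c > 0, depending only on γ, with the following property. For all large K and all N ≥ 2K, there are an N-person supermodular game with two strategies per player, a partition into K regions and an initial profile such that*

$$\mathbb E\varphi(t)\ge c\quad\text{whenever}\quad 1/c\le t\le cK/\log K .$$

The density in (i) may be supported on an arbitrarily short interval. In (ii), taking ν to be the point mass at 1 and K = ⌊N/2⌋ gives Proposition 1.

## 6 Informal Sketch of the Proof

Suppose that player i wants to move up at time t. Replay history with the upward clock running slightly ahead, so that her next upward opportunity falls before t. The replay reorders a great many moves by other players, but every such reordering pushes the state upward. Player i therefore still wants to move up, and now she has had the chance to do so.

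Now advance the clock further, one step at a time. Her strategy at time t never falls, and it can rise only $k_i$ times. So only a bounded number of clock positions leave her wanting to move up. By time t the shocks have spread the clock over a range of order √t, which makes those positions unlikely. This argument compares different histories at one date, and it needs no potential function along a single history.

The formal proof uses two lemmas, which are proved in the Appendix.

**Lemma 1.** *In a supermodular game:*

*(i) The replies $b_i^\pm$ exist and are increasing in x. Some best reply to $x_{-i}$ lies between $b_i^-(x)$ and $b_i^+(x)$. Player i is satisfied if and only if $b_i^-(x)=b_i^+(x)$.*

*(ii) For all sets of players A, B and all profiles x, we have $D_B(U_A(x))\ge U_A(D_B(x))$.*

A *timetable* assigns dates to the upward moves $U_{A_1},U_{A_2},\dots$ and to the downward moves $D_{B_1},D_{B_2},\dots$, respecting the order within each sequence. Dates may be infinite, only finitely many lie in any bounded interval, and upward moves take precedence in ties. A timetable ω′ *advances* ω if it has the same two sequences of moves, with every upward date no later and every downward date no earlier.

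**Lemma 2.** *Let ω′ advance ω, and let X′ and X be their respective paths from the same initial profile. Then $X(t)\le X'(t)$ for every t. Moreover:*

*(i) If an upward opportunity of player i occurs after t in ω but by t in ω′, then $X_i'(t)\ge b_i^+(X(t))$.*

*(ii) If a downward opportunity of player i occurs by t in ω but after t in ω′, then $X_i(t)\le b_i^-(X'(t))$.*

## 7 Proof of the Main Theorems

**Proof of Theorem 1.** Fix t and put m = ⌈1/d⌉. Condition on Z and on the coins of all periods after the first ⌊t⌋. Let n be the number of marked periods among the first ⌊t⌋.

Order these n periods uniformly at random. For 0 ≤ j ≤ n, let *environment j* use the high path in the first j of them and the low path in the rest. Let J be an independent Binomial(n, 1/2) variable. The first J periods in the ordering form a uniformly random subset, so environment J has the conditional law of the true environment.

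Run all n + 1 environments with the same schedule. Write $\Lambda_j^\pm$ for the clocks of environment j and $X^j$ for its profile at time t. As j increases, the upward clock increases pointwise and the downward clock decreases pointwise. Hence each timetable advances the preceding ones. For j + m ≤ n we also have

$$\Lambda^+_{j+m}(t)\ge\Lambda^+_j(t)+1,\qquad \Lambda^-_{j}(t)\ge\Lambda^-_{j+m}(t)+1. \tag{3}$$

Taking expectations over the ordering and the schedule, define

$$e_j=\mathbb E\,h(X_i^j),\qquad r_j^+=\mathbb E\,h(b_i^+(X^j))-e_j,\qquad r_j^-=e_j-\mathbb E\,h(b_i^-(X^j)).$$

Set $e_j=0$ for j < 0 and $e_j=1$ for j > n. We claim that, for 0 ≤ j ≤ n,

$$p\,r_j^+\le e_{j+m}-e_j,\qquad p\,r_j^-\le e_j-e_{j-m}. \tag{4}$$

If j + m > n, the first inequality follows from h ≤ 1. Otherwise fix the ordering, so that the clocks are deterministic. The profile $X^j$ is determined by the upward schedule through $\Lambda_j^+(t)$ and the downward schedule through $\Lambda_j^-(t)$. Conditional on these, player i has an upward opportunity in $(\Lambda_j^+(t),\Lambda_j^+(t)+1]$ with probability at least p. On that event, (3) and Lemma 2(i) give $X_i^{j+m}\ge b_i^+(X^j)$. Off that event we still have $X_i^{j+m}\ge X_i^j$. This proves the first inequality.

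The second inequality follows from h ≥ 0 if j < m. Otherwise it follows in the same way from Lemma 2(ii), applied to environments j − m and j.

When we sum (4) over j, each right-hand side telescopes to at most m. Therefore

$$\sum_{j=0}^n (r_j^++r_j^-)\le \frac{2m}{p}.$$

The central binomial estimate gives $\mathbb P(J=j)\le (n+1)^{-1/2}$ for every j. So the conditional expectation of the quantity in (1) is at most $2m/(p\sqrt{n+1})$.

We now remove the conditioning. Since n is Binomial(⌊t⌋, q),

$$\mathbb E\frac1{\sqrt{n+1}}\le\left(\mathbb E\frac1{n+1}\right)^{1/2}\le\frac1{\sqrt{q(\lfloor t\rfloor+1)}}\le\frac1{\sqrt{qt}}.$$

This proves (1).

For (2) we may assume $k_i\ge1$. Let $k_ih(s)$ be the number of steps in a longest chain with top element s. If i is unsatisfied, then $b_i^-<b_i^+$ by Lemma 1, so $h(b_i^+)-h(b_i^-)\ge1/k_i$. Thus (2) follows from (1).

Finally, averaging (2) over the players gives $\mathbb P(\varphi(s)\ge\varepsilon)\le Ck/(\varepsilon\sqrt s)$. The expected proportion of $[t,t+L]$ on which φ ≥ ε is therefore at most $2Ck/(\varepsilon\sqrt L)$. By Markov's inequality, Definition 4 holds for any $L>4C^2k^2/\varepsilon^6$. □

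**Proof of Corollary 1.** Attach an independent uniform variable θ ∈ (0, 1) to each opportunity in the schedule. The player switches if the direction is appropriate and $\rho(g_i(x))>\theta$. By supermodularity, each opportunity acts as an increasing map on S.

These maps satisfy the inequality of Lemma 1(ii). For two different players the proof is unchanged. For a single player and fixed $x_{-i}$, at least one of the two maps is the identity, so they commute. Hence the comparison (6) in the proof of Lemma 2 remains valid.

Repeat the proof of Theorem 1 with h(s) = s and

$$r_j^+=\mathbb E\big[\rho(g_i(X^j));\,X_i^j=0\big],\qquad r_j^-=\mathbb E\big[\rho(g_i(X^j));\,X_i^j=1\big].$$

Suppose $X_i^j=0$. With conditional probability at least $p\,\rho(g_i(X^j))$, the next unit of the upward clock contains an opportunity for i with $\theta<\rho(g_i(X^j))$. Upward moves by others can only raise her gain from moving up, so (6) then gives $X_i^{j+m}=1$. The downward case is symmetric. Thus (4) holds, and the rest of the proof is unchanged. □

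**Proof of Theorem 2(i).** We may assume t ≥ 1. Put λ = 1 + 1/t. Form a new timetable by moving each upward opportunity from its date s to the date s/λ, and let X′ be the resulting path. The new timetable advances the old one. It brings all upward opportunities in $(t,t+1]$ to dates no later than t.

Given the environment and the opportunities through t, player i has an upward opportunity in $(t,t+1]$ with probability at least $p=1-e^{-\gamma}$. By Lemma 2, for every increasing $h:S_i\to[0,1]$,

$$p\,\mathbb E\big[h(b_i^+(X(t)))-h(X_i(t))\big]\le \mathbb E\,h(X_i'(t))-\mathbb E\,h(X_i(t)). \tag{5}$$

The process X′ is the same learning dynamic with upward rates $\tilde\alpha^r(s)=\lambda\alpha^r(\lambda s)$. Its downward opportunities are unchanged and remain independent of the upward ones. So the right side of (5) is at most the total variation distance Δ between the laws of $(\alpha^r)_r$ and $(\tilde\alpha^r)_r$ on [0, t].

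The process $\tilde\alpha^r$ is redrawn at rate λ from the density $f_\lambda(y)=f(y/\lambda)/\lambda$. Since $\sqrt f$ is Lipschitz and has compact support, there is a constant $C_1$, depending only on f, such that

$$\tfrac12\int\big(\sqrt f-\sqrt{f_\lambda}\big)^2\le \frac{C_1}{t^2},\qquad \tfrac12\int\big(\sqrt f-\sqrt{\lambda f_\lambda}\big)^2\le \frac{C_1}{t^2}.$$

We use three standard facts about the Hellinger affinity $\mathcal A=\int\sqrt{dP\,dQ}$:

- It multiplies over independent components.
- For Poisson processes with finite intensities ψ and ψ′, it equals $\exp(-\frac12\int(\sqrt\psi-\sqrt{\psi'})^2)$.
- The total variation distance is at most $\sqrt{2(1-\mathcal A)}$.

In each region the initial draws have affinity at least $1-C_1/t^2$. The redraw times and values form Poisson processes on $[0,t]\times\mathbb R$ with intensities f and $\lambda f_\lambda$, so their affinity is at least $1-C_1/t$. Over K regions the affinity is at least $1-2C_1K/t$. Hence $\Delta\le2\sqrt{C_1K/t}$.

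Speeding up the downward opportunities gives the symmetric estimate. Adding the two,

$$\mathbb E\big[h(b_i^+(X(t)))-h(b_i^-(X(t)))\big]\le \frac4p\sqrt{\frac{C_1K}{t}}.$$

Choosing h as in the proof of (2) completes the argument. □

## Appendix

**Proof of Lemma 1.** We first recall the comparison argument of Topkis. Let $I=[v,w]$ and $I'=[v',w']$ be intervals in $S_i$ with v ≤ v′ and w ≤ w′, and let $x_{-i}\le y_{-i}$. Suppose that s maximizes $u_i(\cdot,x_{-i})$ on I and that s′ maximizes $u_i(\cdot,y_{-i})$ on I′. Then $s\wedge s'\in I$ and $s\vee s'\in I'$, and

$$0\le u_i(s,x_{-i})-u_i(s\wedge s',x_{-i})\le u_i(s\vee s',y_{-i})-u_i(s',y_{-i})\le0 .$$

So $s\wedge s'$ solves the first problem and $s\vee s'$ solves the second. It follows that least and greatest maximizers exist, and that they increase with the interval and with $x_{-i}$. In particular, $b_i^\pm$ exist and are increasing.

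Let s be any best reply to $x_{-i}$. Comparing $S_i$ with $\{s'\ge x_i\}$ shows that $s\wedge b_i^+(x)$ is a best reply. Comparing $\{s'\le x_i\}$ with $S_i$ then shows that

$$s^*=b_i^-(x)\vee\big(s\wedge b_i^+(x)\big)$$

is a best reply. It lies between $b_i^-(x)$ and $b_i^+(x)$. If these two replies coincide, then $s^*=x_i$ and player i is satisfied. Conversely, if she is satisfied, both replies equal $x_i$. This proves (i).

For (ii), put $y=U_A(x)$ and $z=D_B(x)$, so that z ≤ x ≤ y. We compare $D_B(y)$ with $U_A(z)$ coordinate by coordinate.

- If $i\notin A\cup B$, both coordinates equal $x_i$.
- If $i\in A\setminus B$, they are $b_i^+(x)\ge b_i^+(z)$.
- If $i\in B\setminus A$, they are $b_i^-(y)\ge b_i^-(x)$.
- If $i\in A\cap B$, then $z\le(s^*,x_{-i})\le y$, and therefore
$$b_i^-(y)\ge b_i^-(s^*,x_{-i})=s^*=b_i^+(s^*,x_{-i})\ge b_i^+(z).$$

This proves (ii). □

**Proof of Lemma 2.** Let V be the composition, in order, of the upward moves made by time t in ω′ but not in ω. Let W be the composition of the downward moves made by time t in ω but not in ω′.

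Consider two lists of moves. The first consists of the moves of ω through t, followed by those of V. The second consists of the moves of ω′ through t, followed by those of W. The lists interleave the same upward sequence with the same downward sequence. Because ω′ advances ω, an upward move that precedes a downward move in the first list also precedes it in the second.

If the lists differ, take the first upward move that has more downward moves before it in the first list than in the second. In the first list it immediately follows a downward move, and we exchange the two. Finitely many such exchanges turn the first list into the second. By Lemma 1(ii), each exchange weakly raises the profile obtained just after the pair. It therefore weakly raises the final profile, because all later moves are increasing maps. Hence

$$X(t)\le V(X(t))\le W(X'(t))\le X'(t). \tag{6}$$

In case (i), V contains an opportunity for player i, which is taken at a profile above X(t). Thus $V(X(t))_i\ge b_i^+(X(t))$. In case (ii), similarly, $W(X'(t))_i\le b_i^-(X'(t))$. Both claims now follow from (6). □

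The remaining proofs use the following observation. If $f_i(x_{-i})\in\{0,1\}$ is increasing, then the payoff $u_i(x)=x_i(2f_i(x_{-i})-1)$ satisfies Definition 1 and has $f_i$ as its unique best reply. So it suffices to specify increasing best replies.

**Proof of Proposition 2.** Let $H=\lceil6\sqrt t\rceil$. Place 2H players on a circle, each wanting to copy her predecessor, and start with H consecutive players at 1. Until consensus is reached, the players at 1 form an arc and exactly two players are unsatisfied. The length of the arc rises by one at rate α and falls by one at rate β.

Continue this walk after consensus. Its displacement is the sum of two terms. The first is a martingale with variance at most 2t at time t. The second is $\Lambda^+-\Lambda^-$, which linearly interpolates a centred random walk with steps of size at most one. By the maximal inequality, each term reaches H/2 in absolute value by time t with probability at most $8t/H^2\le 2/9$.

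So with probability at least 1/2 there is no consensus at time t, and $\mathbb E\varphi(t)\ge1/(2H)\ge1/(14\sqrt t)$. Disjoint copies of the circle give arbitrarily many players. □

**Proof of Theorem 2(ii).** Put $R=(3/\gamma)\log K$. Let H be the least even integer with H − 1 ≥ 2R, let M be the largest odd integer with 2HM < K, and put $n_0=\lfloor\gamma^2M/1000\rfloor$. Thus $n_0$ is of order K/log K.

*The game.* Arrange 2H groups of M *leaders* on a circle, with groups indexed modulo 2H. Each leader has a region to herself. She wants to play the majority strategy of the preceding group. Initially groups 1, …, H play 1 and the other groups play 0.

The remaining players, who number at least N/2, are *followers* and occupy the remaining regions. A follower wants to play 1 if and only if, for some l divisible by 4, all of the groups l + 1, …, l + H − 1 have majority 1. All these best replies are increasing.

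*Passage times.* Put $\tau_0=0$. At stage n, measure the time from $\tau_{n-1}$ to the next upward opportunity of each member of group H + n. Let $\tau_n-\tau_{n-1}$ be the median of these M waiting times. Define $\tau_n'$ in the same way from the downward opportunities of group n.

Suppose first that all the waiting times were independent, each with the law that arises when the accessibility is freshly drawn from ν. That law has hazard rate in [γ, 1]. It is therefore the law of G(E), where E is a standard exponential variable, G(0) = 0, and the slopes of G lie in [1, 1/γ].

The median of M standard exponentials is distributed as $\sum_{j=(M+1)/2}^{M}E_j/j$, with independent standard exponentials $E_j$. Its mean lies in [1/2, 1] and its variance is at most 2/M. So each passage time would have mean μ ∈ [1/2, 1/γ] and variance at most $2/(\gamma^2M)$.

Let $\mathcal G$ be the event that all waiting times in the first $n_0$ stages are at most R, and that

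$$|\tau_n-n\mu|\le\mu/2\quad\text{and}\quad|\tau'_n-n\mu|\le\mu/2\qquad\text{for all } n\le n_0. \tag{7}$$

Under independence, Kolmogorov's inequality and a union bound would give

$$\mathbb P(\mathcal G^c)\le \frac{64\,n_0}{\gamma^2M}+2n_0MK^{-3}\le0.064+2/K.$$

We now remove the independence assumption. The upward and downward processes are independent, so consider the upward ones. Reveal them stage by stage, examining each leader's process only as far as the opportunity being sought. Suppose that the conditions of $\mathcal G$ have held before stage n.

If group H + n has not yet been examined, its waiting times have exactly the law assumed above, by stationarity. Otherwise its processes have been examined only up to time

$$\tau_{n-2H-1}+R\le\tau_{n-1}-(2H-1)\mu+R\le\tau_{n-1}-R .$$

Each of its M accessibilities is then redrawn in the unexamined interval before $\tau_{n-1}$, except with probability at most $e^{-R}\le K^{-3}$. By the strong Markov property, the conditional law of the waiting times at stage n is within $MK^{-3}$ of the independent law in total variation. Coupling stage by stage, in both directions, adds at most $2n_0MK^{-3}\le2/K$ to the failure probability. Hence $\mathbb P(\mathcal G)\ge3/4$ for large K.

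*The leaders.* Work on $\mathcal G$, up to time $(n_0-1)\mu$. We claim that the majority of group H + n turns to 1 at $\tau_n$, that the majority of group n turns to 0 at $\tau'_n$, and that no other majority changes occur.

Argue by induction in order of time. By (7) and the induction hypothesis, successive changes in a group's best reply are at least (H − 1)μ ≥ R apart. So each group is unanimous when its best reply changes. Its majority then changes exactly at the median waiting time, as claimed.

Let $n^+(t)$ and $n^-(t)$ count the upward and downward passages completed by time t. By (7) they differ by at most 2. The groups with majority 1 form the arc $n^-(t)+1,\dots,H+n^+(t)$.

*The followers.* Since 4 divides 2H, a follower wants to play 1 exactly when $n^-(t)\le l\le n^+(t)+1$ for some multiple l of 4. Her best reply therefore alternates at the times

$$\tau'_1,\ \tau_3,\ \tau'_5,\ \tau_7,\ \dots$$

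By (7), consecutive times in this list are between μ and 3μ apart.

Fix t with $4\mu\le t\le(n_0-3)\mu$, and let s be the last of these times that is at most t. The follower is unsatisfied at t if she has an opportunity toward her old best reply in $[s-1/2,s)$ and has no opportunity in $[s,t]$. Her opportunities are independent of the leaders, so this has conditional probability at least $(1-e^{-\gamma/2})e^{-6/\gamma}$. Consequently

$$\mathbb E\varphi(t)\ge\tfrac38\,(1-e^{-\gamma/2})\,e^{-6/\gamma}\qquad\text{for}\quad 4/\gamma\le t\le(n_0-3)/2 .$$

This proves the claim for a suitably small c. □
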